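# Myopic Control in Fluid Models of n×n Input-Queued Switches under Linear Costs: A Counterexample and a Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Squillante and Suk proposed a critical-threshold policy for the fluid model of an $n\times n$ input-queued switch. Their main theorem asserts that it minimizes the discounted linear holding cost. We show that this theorem is false. For every $n\ge2$, every discount rate and every nonconstant positive cost vector, there are arrival rates in the capacity region and an initial state for which the policy is suboptimal, however ties are broken.

We then give short proofs, from linear programming duality, of what is true. The policy is myopic, and with lexicographic tie-breaking it empties the switch in finitely many phases. We characterize when it minimizes the holding cost at all times simultaneously, which suffices for discounted optimality. On a prescribed set of queues, it is optimal for all data exactly when those queues form independent single-server systems. At load $\kappa<1$ and for fixed $n$ and costs, it is within a factor $O(1/(1-\kappa))$ of optimal, and for $n\ge3$ this order is attained by some costs.

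## 1 Introduction

Routers and data centers move traffic through input-queued switches, in which each input and each output handles one packet at a time. Max-weight scheduling is known to achieve the full throughput of such a switch [14, 10]. Delay is much less well understood, and the principal results concern heavy traffic [13, 9]. For the stochastic $2\times2$ switch with linear costs, Lu, Maguluri, Squillante, Suk and Wu [7] showed that optimal decisions can follow switching curves when some queues are empty.

Fluid models offer a more tractable version of the problem. Avram, Bertsimas and Ricard [1] studied them by optimal control methods. Chen and Yao [3] scheduled multiclass fluid networks through a sequence of linear programs. It is well known that in general networks a myopic policy, which reduces the cost as fast as possible at each instant, can starve a resource and fail to be optimal; see Meyn [11, 12]. For the fluid switch, however, Lu, Squillante and Suk [8, Theorem 3.8] state that their Algorithm 4, built from critical thresholds of a family of linear programs, is optimal for all costs, initial states and arrival rates in the capacity region.

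This paper began as an attempt to simplify the proof of that theorem. **No proof is possible, because the theorem is false for every $n\ge2$.** Algorithm 4 is a myopic policy, and the familiar starvation effect already occurs with three queues. In the $2\times2$ example of Section 5, the algorithm incurs an undiscounted cost of $11/2$, whereas a policy that drains the switch at constant rates incurs $5$. The gap stays positive for every discount rate below $\ln 2$, and a rescaling covers all other rates.

We therefore prove a corrected statement. It gives a necessary and sufficient condition for a policy to minimize the holding cost at every time, and its proof takes a few lines without the maximum principle. The same duality argument yields the critical-threshold theorem of [8] without search algorithms. It also yields an approximation guarantee independent of $n$ and of the costs when the load is below $1/2$. This guarantee adapts the factor-4 analysis of greedy algorithms for sum coloring and min-sum set cover, due to Bar-Noy et al. [2] and Feige, Lovász and Tetali [6]. We do not construct an optimal policy for general instances.

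Section 2 sets up the model and the control problem. Section 3 states the results, and Section 4 proves them. Section 5 computes a small example exactly and locates the error in [8]. Section 6 concludes.

## 2 Mathematical Models

We use the model of [8], written in terms of service rates. Its relation to the stochastic switch is described in [5, 8] and is not needed here.

### 2.1 Technical Preliminaries

The queues are indexed by $\mathbb J=[n]\times[n]$ and viewed as edges between inputs and outputs. We write $e_\rho$ for the unit vector of queue $\rho$, and $u^+=\max\{u,0\}$ coordinatewise.

A *basic schedule* is the incidence vector of a matching, possibly empty. Let $\mathbb I$ be the set of basic schedules, and for $\mu\in\mathbb R_+^{\mathbb I}$ put $\mu A=\sum_s\mu(s)s$. By the Birkhoff–von Neumann theorem, the convex hull of $\mathbb I$ is

$$
\mathbb X=\Big\{x\in\mathbb R_+^{\mathbb J}:\ \sum_j x(i,j)\le1\ \ \forall i,\quad \sum_i x(i,j)\le1\ \ \forall j\Big\}.
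$$

We call its elements *schedules*.

### 2.2 Fluid Models

Fluid arrives at rates $\lambda\in\mathbb R_+^{\mathbb J}$. The *load* $\kappa$ is the largest row or column sum of $\lambda$. Throughout, $\lambda$ lies in the capacity region, meaning that $\kappa<1$.

Given $q_0\in\mathbb R_+^{\mathbb J}$, an *admissible policy* is a measurable map $t\mapsto x_t\in\mathbb X$ such that

$$
q_t:=q_0+\lambda t-\int_0^t x_s\,ds\ \ge\ 0\qquad\text{for all }t\ge0 .
$$

The control in [8] is a probability vector $\mu_t$ on $\mathbb I$. The two descriptions are equivalent through $x_t=\mu_tA$.

### 2.3 Fluid Model Optimal Control Problems

Fix a cost vector $c$ with positive entries and a discount rate $\beta\ge0$. The problem is to minimize

$$
C_\beta(x)=\int_0^\infty e^{-\beta t}\,c\cdot q_t\,dt \tag{1}
$$

over admissible policies. Let $C_\beta^*$ denote the infimum. A policy is *pointwise optimal* if it minimizes $c\cdot q_t$ for every $t$. Such a policy is optimal for every $\beta$.

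We put $w(s)=c\cdot s$, $w_{\max}=\max_{s\in\mathbb I}w(s)$ and $c_{\min}=\min_\rho c(\rho)$.

## 3 Optimal Control

We first identify the algorithm of [8] with a myopic rule. We then state when it fails, when it succeeds, and how much it can lose.

### 3.1 Technical Preliminaries

For a state $q$, let $\mathbb J_q$ be the set of empty queues, and consider

$$
\max\ c\cdot x\quad\text{over}\quad \mathbb X(q):=\{x\in\mathbb X:\ x\le\lambda\text{ on }\mathbb J_q\}. \tag{$M_q$}
$$

An admissible policy is *myopic* if $x_t$ solves $(M_{q_t})$ for almost every $t$.

A *price at $q$* is a vector $y$ with $0\le y\le c$ that equals $c$ on every nonempty queue. In particular $y\cdot q=c\cdot q$. Put $\sigma(y)=\max_{x\in\mathbb X}y\cdot x$, and call a schedule *$y$-maximal* if it attains this maximum. Whenever $0\le y\le c$, the trajectory $\tilde q$ of any admissible policy satisfies

$$
c\cdot\tilde q_t\ \ge\ y\cdot\tilde q_t\ \ge\ y\cdot(q_0+\lambda t)-t\,\sigma(y). \tag{2}
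$$

### 3.2 Critical Thresholds

For $\tau\ge0$, let $\mathbb I_\tau=\{s\in\mathbb I:w(s)\ge\tau\}$. The linear programs of [8] are

$$
\max\ \sum_s(w(s)-\tau)\,\nu(s)\quad\text{over }\nu\ge0\text{ supported on }\mathbb I_\tau\text{ with }\nu A\le\lambda\text{ on }\mathbb J_q. \tag{$P_{q,\tau}$}
$$

The number $\tau$ is a *critical threshold* of $q$ if some optimal solution is a probability vector. The first assertion below is Theorem 3.1 of [8].

**Theorem 1.** *Every state $q$ has a critical threshold. For any critical threshold $\tau$, a probability vector $\mu$ on $\mathbb I$ solves $(P_{q,\tau})$ if and only if $\mu A$ solves $(M_q)$.*

### 3.3 The Control Algorithm

Algorithm 4 of [8] repeatedly finds a critical threshold of the current state and applies a probability vector solving $(P_{q,\tau})$. By Theorem 1, it is exactly the following procedure.

> Start at $t_0=0$. At time $t_k$, choose a solution $x^k$ of $(M_{q_{t_k}})$. Apply it until the first time $t_{k+1}\le\infty$ at which a queue that was nonempty at $t_k$ becomes empty.

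We call an execution a *run*, and $[t_k,t_{k+1})$ its *phase $k$*. With arbitrary choices the times $t_k$ can accumulate, for example when two equally costly queues at one port are emptied in turn. The next result removes this difficulty and recovers the stability theorem [8, Theorem 3.6].

**Theorem 2.** *Every run is myopic on the interval where it is defined. If ties are broken by taking the lexicographically largest solution, the run has at most $2^{n^2}$ phases and is defined for all time. Every myopic policy satisfies*

$$
c\cdot q_t\le\big(c\cdot q_0-(1-\kappa)c_{\min}\,t\big)^+ . \tag{3}
$$

Theorem 3.8 of [8] asserts that a run minimizes (1). This fails for every nonconstant cost vector.

**Theorem 3.** *Let $n\ge2$ and $\beta\ge0$, and let $c$ be nonconstant. There exist $\lambda$ in the capacity region and $q_0$ such that no admissible policy beginning with the first phase of a run minimizes (1). If $\beta>0$, all entries of $\lambda$ can be taken positive.*

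The corrected statement requires the present price to justify all earlier decisions as well as the present one.

**Theorem 4.**

*(a) An admissible policy $x$ minimizes $c\cdot q_T$ at a given time $T>0$ if and only if there is a price $y$ at $q_T$ such that $x_t$ is $y$-maximal for almost every $t\le T$.*

*(b) A run with finitely many phases is pointwise optimal if and only if, for every $k$, there is a price $y^k$ at the states in the interior of phase $k$ such that $x^0,\dots,x^k$ are all $y^k$-maximal. In that case the run minimizes (1) for every $\beta\ge0$.*

The set of empty queues is constant in the interior of a phase, so (b) involves one linear feasibility problem per phase. We do not claim that the condition is necessary for optimality at one fixed $\beta$.

### 3.4 Relationship with the $c\mu$ Policy

A *star* is a set of queues sharing one port. On a star, the myopic rule is the $c\mu$-rule, whose optimality is classical [4]. Stars are essentially the only structure on which the claim of [8] holds for all data.

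**Corollary 5.** *Fix $\beta\ge0$ and $G\subseteq\mathbb J$. The following are equivalent.*

*(i) Every myopic policy minimizes (1), for all $c$ and all $\lambda,q_0$ that vanish outside $G$.*

*(ii) $G$ is a union of stars, no two of which have a port in common.*

### 3.5 Performance Guarantees

When the algorithm is not optimal, its loss can still be bounded.

**Theorem 6.** *Let $x$ be myopic and $\beta\ge0$.*

*(a) We have $C_\beta(x)\le\dfrac{w_{\max}}{(1-\kappa)c_{\min}}\,C^*_\beta$.*

*(b) If $\kappa<1/2$, then $C_\beta(x)\le4\Big(\dfrac{1-\kappa}{1-2\kappa}\Big)^2C_\beta^*$.*

*(c) For $n\ge3$ there is a cost vector with entries in $\{1,2\}$ such that, for each $\kappa\in(0,1)$, the supremum of $C_\beta(x)/C^*_\beta$ over instances of load $\kappa$ is at least $\kappa^2/(8(1-\kappa))$, however ties are broken.*

## 4 Proofs of Main Results

We use the following form of linear programming duality.

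**Lemma 7.** *Let $Z\subseteq\mathbb J$ and $u\in\mathbb R_+^{\mathbb J}$. A point $x$ of $\{x'\in\mathbb X:x'\le u\text{ on }Z\}$ maximizes $c\cdot x'$ on this set if and only if $x$ is $y$-maximal for some $y$ with $0\le y\le c$ such that*

$$
y(\rho)<c(\rho)\quad\Longrightarrow\quad\rho\in Z\ \text{ and }\ x(\rho)=u(\rho).
$$

*Proof.* Given such a $y$, every feasible $x'$ satisfies

$$
c\cdot x'=y\cdot x'+(c-y)\cdot x'\le y\cdot x+(c-y)\cdot u=c\cdot x .
$$

Conversely, let $x$ be optimal. Duality provides multipliers $\zeta\ge0$, supported on the constraints in $Z$ that are tight at $x$, such that $x$ maximizes $(c-\zeta)\cdot x'$ over $\mathbb X$. Take $y=(c-\zeta)^+$. Since $\mathbb X$ is closed under setting coordinates to zero, $\sigma(y)=(c-\zeta)\cdot x\le y\cdot x$. ∎

### 4.1 Proof of Theorem 1

Let $x=\mu A$ solve $(M_q)$, with $\mu$ a probability vector. Take $y$ from Lemma 7 with $Z=\mathbb J_q$ and $u=\lambda$, and set $\tau=\sigma(y)$. Every $s$ in the support of $\mu$ has $w(s)\ge y\cdot s=\tau$, so $\mu$ is feasible for $(P_{q,\tau})$. Any feasible $\nu$ satisfies

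$$
\sum_s(w(s)-\tau)\nu(s)\le(c-y)\cdot(\nu A)\le(c-y)\cdot\lambda ,
$$

with equality throughout for $\nu=\mu$. Hence $\tau$ is critical.

Now let $\tau$ be any critical threshold, and let the probability vector $\nu$ solve $(P_{q,\tau})$. If $\mu$ is a probability vector with $\mu A\in\mathbb X(q)$, its restriction to $\mathbb I_\tau$ is feasible for $(P_{q,\tau})$. Therefore

$$
c\cdot(\mu A)-\tau\ \le\ \sum_{s\in\mathbb I_\tau}(w(s)-\tau)\mu(s)\ \le\ c\cdot(\nu A)-\tau .
$$

Thus $\nu A$ solves $(M_q)$. If $\mu A$ also solves $(M_q)$, both inequalities are equalities. The first then shows that $\mu$ is supported on $\mathbb I_\tau$, and the second that $\mu$ solves $(P_{q,\tau})$. ∎

### 4.2 Proof of Theorem 2

For $t\in(t_k,t_{k+1})$, the polytope $\mathbb X(q_t)$ is obtained from $\mathbb X(q_{t_k})$ by deleting constraints that are slack at $x^k$. For any $x'\in\mathbb X(q_t)$, the point $x^k+\varepsilon(x'-x^k)$ therefore lies in $\mathbb X(q_{t_k})$ for small $\varepsilon>0$. It follows that $x^k$ solves $(M_{q_t})$.

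Under lexicographic tie-breaking, the same argument shows that $x^k$ maximizes the vector $(c\cdot x,x)$ lexicographically over $\mathbb X(q_t)$. If $t_{k+1}<\infty$, then $\mathbb X(q_{t_{k+1}})$ is a subset of $\mathbb X(q_t)$. It excludes $x^k$, because the newly emptied queue was served faster than its arrival rate. So $(c\cdot x^k,x^k)$ decreases strictly with $k$. Since $x^k$ is determined by the set $\mathbb J_{q_{t_k}}$, no such set occurs twice, and there are at most $2^{n^2}$ phases.

Finally, if $q_t(\rho)>0$, then $\lambda+(1-\kappa)e_\rho\in\mathbb X(q_t)$. Under a myopic policy, $c\cdot q_t$ thus decreases at rate at least $(1-\kappa)c_{\min}$ almost everywhere on the set where it is positive. This gives (3). ∎

### 4.3 Proof of Theorem 3

Since $c$ is nonconstant, some two queues sharing a port have different costs. After relabeling ports, and exchanging inputs with outputs if necessary, we may write

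$$
a=(1,1),\qquad b=(1,2),\qquad d=(2,2),\qquad \Delta:=c(a)-c(b)>0 .
$$

Put $m=\min\{c(b),c(d)\}$ and $L=2+\Delta/m$, and take

$$
\lambda=\tfrac12e_d,\qquad q_0=h\,(e_a+Le_b),\qquad h>0 .
$$

All other queues remain empty, so we write vectors in the coordinates $(a,b,d)$. The port constraints are $x(a)+x(b)\le1$ and $x(b)+x(d)\le1$. We first treat $h=1$.

**The algorithm.** Problem $(M_{q_0})$ adds the constraint $x(d)\le\frac12$, and its unique solution is $(1,0,\frac12)$. The first phase thus ends at time $1$ in the state $(0,L,0)$. For any admissible continuation and $t\ge1$,

$$
q_t(b)\ge L-(t-1),\qquad q_t(b)+q_t(d)\ge L-\tfrac12(t-1). \tag{4}
$$

Since $c\cdot q\ge(c(b)-m)\,q(b)+m\,(q(b)+q(d))$, we obtain $c\cdot q_t\ge f(t)$, where

$$
f(t)=\begin{cases}c(a)(1-t)+c(b)L,&t\le1,\\[2pt](c(b)-m)(L+1-t)^++m\big(L+\tfrac12-\tfrac t2\big)^+,&t\ge1.\end{cases}
$$

**A better policy.** Let $\tilde x$ use $(\frac12,\frac12,\frac12)$ on $[0,2]$, reaching the state $(0,L-1,0)$. It then continues as follows.

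- If $c(b)\le c(d)$, it uses $(0,\frac12,\frac12)$ on $[2,2L]$.
- If $c(b)>c(d)$, it uses $(0,1,0)$ on $[2,L+1]$ and $(0,0,1)$ on $[L+1,2L]$.

In both cases the switch is empty at time $2L$, and $\tilde x_t=\lambda$ thereafter. The holding cost is

$$
c\cdot\tilde q_t=\begin{cases}c(a)(1-\tfrac t2)+c(b)(L-\tfrac t2),&t\le2,\\[2pt](c(b)-m)(L+1-t)^++m\big(L-\tfrac t2\big)^+,&t\ge2.\end{cases}
$$

**Comparison.** Let $g(t)=f(t)-c\cdot\tilde q_t$.

- On $[0,1]$, we have $g(t)=-\Delta t/2\ge-\Delta/2$.
- On $[1,2]$, we have $f(t)\ge c(b)(L+1-t)$, so $g(t)\ge-\Delta(1-t/2)\ge-\Delta/2$.
- On $[2,2L]$, we have $g(t)=m/2$.
- For $t\ge2L$, we have $g(t)\ge0$.

For general $h$, both time and fluid are scaled by $h$. As $m(L-1)=m+\Delta$, every policy $x$ beginning with the first phase satisfies

$$
C_\beta(x)-C_\beta(\tilde x)\ \ge\ h^2\int_0^\infty e^{-\beta ht}g(t)\,dt\ \ge\ h^2\big((m+\Delta)e^{-2\beta hL}-\Delta\big). \tag{5}
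$$

The right side is positive for small $h$.

**Positive arrival rates.** Let $\beta>0$, fix such an $h$, and add $\delta>0$ to every entry of $\lambda$. The policy $\tilde x$ remains admissible, and its cost increases by $\delta\sum_\rho c(\rho)/\beta^2$.

Suppose that, along a sequence $\delta\to0$, there were optimal policies beginning with the first phase of a run. The schedule $(1,0,\frac12)$ remains feasible for the perturbed $(M_{q_0})$, so every limit point of their first schedules solves the unperturbed problem. These schedules therefore converge to $(1,0,\frac12)$. The length of the first phase converges to $h$, and its final state to $(0,Lh,0)$.

The drainage bounds behind (4) remain valid with additional arrivals. Hence $\liminf c\cdot q_t\ge hf(t/h)$ for every $t\ne h$. By Fatou's lemma and (5), these policies cost more than $\tilde x$ for small $\delta$, a contradiction. ∎

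### 4.4 Proof of Theorem 4

Suppose that $y$ is as in (a). For the policy $x$ at time $T$, both inequalities in (2) are equalities. Hence $c\cdot q_T\le c\cdot\tilde q_T$ for every admissible trajectory $\tilde q$.

Conversely, suppose that $x$ minimizes $c\cdot q_T$, and put $u=\lambda+q_0/T$. Any schedule $x'\le u$ can be held throughout $[0,T]$, since the resulting trajectory is affine and nonnegative at both ends. So the mean $\bar x=T^{-1}\int_0^Tx_t\,dt$ maximizes $c\cdot x'$ over $\{x'\in\mathbb X:x'\le u\}$. Take $y$ from Lemma 7 with $Z=\mathbb J$. Since $q_T=T(u-\bar x)$, this $y$ is a price at $q_T$. Moreover, $y\cdot x_t\le\sigma(y)$ for all $t$, while the mean of $y\cdot x_t$ on $[0,T]$ equals $\sigma(y)$. Thus $x_t$ is $y$-maximal almost everywhere on $[0,T]$.

Part (b) follows by applying (a) to times $T$ in the interior of each phase. The endpoints are covered by continuity. ∎

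### 4.5 Proof of Corollary 5

If $G$ contains a path with three edges, label them $a,b,d$ in order and choose $c(a)>c(b)$. The instance of Section 4.3 then violates (i). Otherwise every edge of $G$ has an endpoint of degree one, so (ii) holds.

Now assume (ii), let $x$ be myopic, and fix $T>0$. For each star $S$, let $\gamma_S$ be the largest cost of a queue of $S$ that is nonempty at $T$, or $0$ if there is none. Put $y=\min\{c,\gamma_S\}$ on $S$, and $y=0$ outside $G$. Then $y$ is a price at $q_T$, and $\sigma(y)\le\sum_S\gamma_S$.

Suppose that $\gamma_S>0$, and let $H=\{\rho\in S:c(\rho)\ge\gamma_S\}$. Whenever $H$ holds fluid, a myopic schedule serves $H$ at total rate $1$. Otherwise, idle capacity or service to a cheaper queue of $S$ could be moved to a nonempty queue of $H$, increasing $c\cdot x$.

The content of $H$ therefore decreases whenever it is positive. Being positive at $T$, it is positive throughout $[0,T]$. Consequently $y\cdot x_t=\sum_S\gamma_S$ for almost every $t\le T$, and Theorem 4(a) applies. ∎

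### 4.6 Proof of Theorem 6

Let $\tilde x$ be any admissible policy, and write $F(t)=c\cdot q_t$ and $V(t)=c\cdot\tilde q_t$. For $0<\alpha\le1$, a change of variables gives

$$
\int_0^\infty e^{-\beta t}V(\alpha t)\,dt\le\alpha^{-1}C_\beta(\tilde x). \tag{6}
$$

**(a)** We have $V(t)\ge(c\cdot q_0-w_{\max}t)^+$. By (3), $F(t)\le V(\alpha t)$ for $\alpha=(1-\kappa)c_{\min}/w_{\max}$. Now apply (6).

**(b)** Put $\theta=\kappa/(1-\kappa)<1$ and $\alpha=(1-\theta)/2$. For almost every $t$, Lemma 7 applied to $(M_{q_t})$ gives a price $y$ at $q_t$ with

$$
r:=-F'(t)=c\cdot(x_t-\lambda)=y\cdot(x_t-\lambda)=\sigma(y)-y\cdot\lambda .
$$

Since $\lambda\in\kappa\mathbb X$, we have $y\cdot\lambda\le\kappa\sigma(y)$, that is, $y\cdot\lambda\le\theta r$. Therefore

$$
F(t)=y\cdot q_t\le y\cdot q_0+\theta tr .
$$

By (2), we also have $V(\alpha t)\ge y\cdot q_0-\alpha tr$. As $\alpha+\theta=1-\alpha$, these inequalities combine to give

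$$
V(\alpha t)\ge F(t)+(1-\alpha)\,tF'(t).
$$

The function $F$ is Lipschitz and, by (3), has compact support. Integration by parts yields

$$
\int_0^\infty e^{-\beta t}\,tF'(t)\,dt=-\int_0^\infty(1-\beta t)e^{-\beta t}F(t)\,dt\ge-C_\beta(x).
$$

With (6), we obtain $\alpha^{-1}C_\beta(\tilde x)\ge\alpha\,C_\beta(x)$. This is the claim, because $\alpha^{-2}=4(1-\kappa)^2/(1-2\kappa)^2$.

**(c)** Use only the queues $(1,1),(2,1),(2,2),(3,2)$, in this order, with

$$
c=(2,1,1,2),\qquad\lambda=(0,\tfrac\kappa2,\tfrac\kappa2,0),\qquad q_0=(h,0,0,h).
$$

Give the unused queues cost $1$. While both end queues are nonempty, the unique myopic schedule is $(1,0,0,1)$. At time $h$, input $2$ thus holds $\kappa h$ units of fluid, which can decrease at rate at most $1-\kappa$. Hence

$$
C_\beta(x)\ge e^{-\beta h/(1-\kappa)}\,\frac{\kappa^2h^2}{2(1-\kappa)} .
$$

The schedule $(\frac12,\frac\kappa2,\frac\kappa2,\frac12)$ empties the switch at time $2h$, at cost at most $4h^2$. Divide, and let $h\to0$. ∎

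## 5 Computational Examples

The following instance can be checked by hand. Let $n=2$, and take

$$
c=\begin{pmatrix}3&2\\2&2\end{pmatrix},\qquad\lambda=\begin{pmatrix}0&0\\0&\frac12\end{pmatrix},\qquad q_0=\begin{pmatrix}h&h\\0&0\end{pmatrix}.
$$

We keep the coordinates $(a,b,d)$ of Section 4.3. The algorithm must use $(1,0,\frac12)$ on $[0,h]$, leaving output $2$ half idle. Afterwards $q(b)+q(d)$ falls at its largest possible rate, $\frac12$. The competing policy $\tilde x$ uses $(\frac12,\frac12,\frac12)$ until the switch empties at time $2h$, and $\lambda$ thereafter.

| Time interval | $c\cdot q_t$ (algorithm) | $c\cdot\tilde q_t$ (competitor) |
|---|---|---|
| $[0,h]$ | $5h-3t$ | $5h-\frac52t$ |
| $[h,2h]$ | $3h-t$ | $5h-\frac52t$ |
| $[2h,3h]$ | $3h-t$ | $0$ |

The undiscounted costs are $\frac{11}2h^2$ and $5h^2$. For $\beta>0$ and $z=e^{-\beta h}$,

$$
C_\beta(x)-C_\beta(\tilde x)=\frac{-\frac12+2z-\frac52z^2+z^3}{\beta^2}=\frac{(1-z)^2\,(z-\frac12)}{\beta^2},
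$$

which is positive exactly when $\beta h<\ln2$.

**The error in [8].** The sufficient condition used there, Proposition 2.4, requires a continuous costate. The proof of Theorem 3.8 instead defines the costate separately on each phase:

$$
p_t=\int_t^{t_{k+1}}e^{\beta(t_{k+1}-t')}(c-\eta_{t'})\,dt',\qquad t\in[t_k,t_{k+1}),
$$

where $\eta$ is a dual solution that vanishes on nonempty queues. In our example, $p_t(b)\to0$ as $t\uparrow h$, whereas $p_h(b)>0$. The costate is discontinuous, so the proposition does not apply. Restarting the costate in this way discards the effect of a decision on later phases. Theorem 4(b) supplies a condition that accounts for this effect.

**Dependence on the discount rate.** Algorithm 4 does not use $\beta$. In this example, no single policy is optimal for every $\beta>0$, so no other algorithm that ignores $\beta$ can replace it.

To see this, suppose that $\hat x$ were such a policy, and put $D(t)=c\cdot\hat q_t-c\cdot q_t$. For $0<t\le h$, the mean of $\hat x$ over $[0,t]$ lies in $\mathbb X(q_0)$, so $D\ge0$ on $[0,h]$. Also $D\ge-5h$ everywhere. Optimality of $\hat x$ then gives

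$$
\int_0^hD(t)\,dt\le\int_0^he^{\beta(h-t)}D(t)\,dt\le\frac{5h}{\beta}\qquad\text{for all }\beta>0 .
$$

Thus $D=0$ on $[0,h]$. Uniqueness in $(M_{q_0})$ forces $\hat q_h=q_h$, and hence $D\ge0$ afterwards. So $\hat x$ costs at least as much as the algorithm, and it is not optimal when $\beta h<\ln2$.

## 6 Conclusions

The critical-threshold policy of [8] is the myopic policy of the fluid switch. With a fixed lexicographic tie-breaking rule it is well defined and stable, but it is not optimal in general for any $n\ge2$. Linear programming duality determines exactly when it is pointwise optimal, identifies disjoint stars as the only sets of queues on which it is always optimal, and bounds its loss at low load. An explicit optimal policy for the general problem is not obtained here. Any such policy must depend on the discount rate.
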